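# A short proof of the superlinear convergence of an SSDP algorithm for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the superlinear convergence theorem of Li and Zhang for their sequential semidefinite programming (SSDP) algorithm. As in that theorem, the data are twice continuously differentiable and the iterates are assumed to converge to a nondegenerate, strictly complementary KKT point. The Hessian approximations are bounded, uniformly positive definite and satisfy the Dennis–Moré condition. Weak duality shows that each search direction is negligible compared with the preceding one, and the rate follows by summing the steps. The strong second-order sufficient condition with the sigma term, assumed in the original theorem, is not needed.

**Keywords:** Nonlinear semidefinite programming; Sequential semidefinite programming; Weak duality; Superlinear convergence

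## 1 Introduction

We study the nonlinear semidefinite program (NLSDP)

$$\min\ f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $\mathcal A:\mathbb R^n\to\mathbb S^m$. Here $\mathbb S^m$ is the space of real symmetric $m\times m$ matrices with the semidefinite order.

SSDP methods carry sequential quadratic programming (SQP) over to (1.1); see Fares, Noll and Apkarian [1] and Correa and Ramírez [2]. Their local analysis usually rests on a second-order sufficient condition with the sigma term, whose strong form is tied to strong regularity of the KKT system (Sun [3]). Wang, Zhang and Zhang [4] obtained convergence rates under the strong form. Zhao and Chen [5] analyzed a method with a second-order correction. Fu and Chen [6] characterized superlinear convergence under nondegeneracy, strict complementarity and second-order sufficiency.

Li and Zhang [7] proposed an algorithm that combines an always consistent subproblem, a second-order correction and an arc search. Their main result, [7, Theorem 5.1], is its superlinear convergence. The proof imports five facts from [5], deduces that the full step is accepted, and then refers to the argument of [4, Theorem 3.3] for the rate. The general theory of primal superlinear convergence for SQP [8–10] offers another approach to this last stage. It bounds the distance to the solution by a KKT residual, and that error bound is either assumed or derived from a second-order condition.

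In this paper we bound the *next direction* by the residual instead. This is much easier, because the subproblem is strongly convex with a fixed modulus $a$. Once the new iterate $x^{k+1}$ is feasible, weak duality with the *old* multiplier $\Lambda_k$ gives

$$\frac a4\|d^{k+1}\|^2\le\frac1a\|\nabla_xL(x^{k+1},\Lambda_k)\|^2-\langle\Lambda_k,\mathcal A(x^{k+1})\rangle,$$

where $L$ is the Lagrangian. The estimates needed to accept the full step already show that both terms on the right are $o(\|d^k\|^2)$. Hence $\|d^{k+1}\|=o(\|d^k\|)$, and a geometric series finishes the proof. The same duality estimate, together with one inequality expressing nondegeneracy, gives short proofs of what we need from [5].

We thus obtain [7, Theorem 5.1] from a subset of its hypotheses. We keep smoothness, convergence to a nondegenerate and strictly complementary KKT point, uniform positive definite bounds on the Hessian approximations, and the Dennis–Moré condition. No second-order optimality theory, error bound or perturbation theorem is used.

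Several ingredients are known.

- The conclusions of Lemmas 4.1 and 4.2 are essentially those of [5], as quoted in [7, Lemma 5.1].
- Lemma 4.3 is the usual full-step computation; compare [7, Lemma 5.2]. Second-order corrections, and their shift into the feasible set, go back to work such as [11, 12].
- Comparing the new residual with the step is the idea of Dennis and Moré [13]. Bounds on a step by a residual are also familiar in stabilized SQP; see [10, Proposition 2.1], which assumes an error bound.
- The passage from superlinearly decreasing steps to superlinearly decreasing errors is classical and is associated with Potra, Pták and Walker; see the survey [14].

Our contribution is to link these ingredients by weak duality, which removes the second-order theory from the proof.

Section 2 contains the subproblems and two elementary inequalities. Section 3 recalls the algorithm, Sect. 4 proves the theorem, and Sect. 5 comments on its scope.

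## 2 Preliminaries

We use the Euclidean norm for vectors, the Frobenius norm for matrices, and $\langle A,B\rangle=\operatorname{Tr}(AB)$ on $\mathbb S^m$. An identity matrix of any order is written $E$. The derivative of $\mathcal A$ is $D\mathcal A(x)d=\sum_i d_i\,\partial\mathcal A(x)/\partial x_i$, and $D\mathcal A(x)^*$ is its adjoint. With $\lambda_1$ denoting the largest eigenvalue, set

$$L(x,\Lambda)=f(x)+\langle\Lambda,\mathcal A(x)\rangle,\qquad P(x)=\max\{\lambda_1(\mathcal A(x)),0\},\qquad\theta_\alpha(x)=f(x)+\alpha P(x).$$

If $M\preceq0\preceq\Lambda$, then $\langle\Lambda,M\rangle\le0$, with equality exactly when $M\Lambda=0$. So $x$ is a KKT point of (1.1) with multiplier $\Lambda$ when

$$\nabla_xL(x,\Lambda)=0,\qquad\mathcal A(x)\preceq0\preceq\Lambda,\qquad\mathcal A(x)\Lambda=0.$$

Let $x^k$ be the iterates and $H_k\in\mathbb S^n$ the Hessian approximations. Two assumptions are in force throughout.

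**B1** Both $f$ and $\mathcal A$ are of class $C^2$.

**B2** For some constants $0<a\le\bar a$ and all $k$, $\ aE\preceq H_k\preceq\bar aE$.

The algorithm uses three subproblems. The first computes

$$z_k=\min\{z:\ \mathcal A(x^k)+D\mathcal A(x^k)d\preceq zE,\ z\ge0,\ \|d\|\le1\}. \tag{2.1}$$

Taking $d=0$ shows that $0\le z_k\le P(x^k)$. The second is

$$\min\ q_k(d):=\nabla f(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad\mathcal A(x^k)+D\mathcal A(x^k)d\preceq z_kE. \tag{2.2}$$

It is feasible and strongly convex, so it has a unique solution $d^k$. Put

$$M_k=\mathcal A(x^k)+D\mathcal A(x^k)d^k,$$

and let the columns of $N_k$ be an orthonormal basis of $\ker M_k$. For a fixed $\varrho\in(2,3)$, the third subproblem is

$$\min\ q_k(d^k+d)\quad\text{s.t.}\quad N_k^T\big(\mathcal A(x^k+d^k)+D\mathcal A(x^k)d\big)N_k=-\|d^k\|^\varrho E. \tag{2.3}$$

When a kernel is $\{0\}$, conditions on it are void, here and below.

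The only optimization result we quote is the textbook multiplier rule: a solution of a differentiable convex program with a strictly feasible affine semidefinite constraint satisfies the KKT conditions. Thus, if $z_k=0$ and (2.2) is strictly feasible, there is a matrix $\Lambda_k$ with

$$\nabla f(x^k)+D\mathcal A(x^k)^*\Lambda_k=-H_kd^k,\qquad M_k\preceq0\preceq\Lambda_k,\qquad M_k\Lambda_k=0. \tag{2.4}$$

The first lemma is the weak duality estimate on which the proof rests.

**Lemma 2.1** *Suppose that B1–B2 hold and $z_k=0$. For every feasible point $u$ of (2.2) and every $\Lambda\succeq0$,*

$$\frac a4\|d^k\|^2\le q_k(u)+\frac1a\|\nabla_xL(x^k,\Lambda)\|^2-\langle\Lambda,\mathcal A(x^k)\rangle. \tag{2.5}$$

*Proof* Let $g=\nabla_xL(x^k,\Lambda)$. Since $d^k$ is optimal and $\langle\Lambda,M_k\rangle\le0$,

$$q_k(u)\ge q_k(d^k)+\langle\Lambda,M_k\rangle\ge\langle\Lambda,\mathcal A(x^k)\rangle+g^Td^k+\frac a2\|d^k\|^2.$$

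Now use $g^Td^k\ge-\frac1a\|g\|^2-\frac a4\|d^k\|^2$. □

The second lemma is a form of the Schur complement test.

**Lemma 2.2** *Let $\gamma,\varepsilon>0$ and $M,R\in\mathbb S^m$. Suppose that every nonzero eigenvalue of $M$ is at most $-\gamma$, and that $u^TRu\le-\varepsilon\|u\|^2$ for $u\in\ker M$. If $\|R\|^2<\varepsilon(\gamma-\|R\|)$, then $M+R\prec0$.*

*Proof* For $u\in\ker M$ and $w\perp\ker M$,

$$(u+w)^T(M+R)(u+w)\le-\varepsilon\|u\|^2+2\|R\|\|u\|\|w\|-(\gamma-\|R\|)\|w\|^2.$$

By hypothesis, the right side is a negative definite quadratic form in $(\|u\|,\|w\|)$. □

## 3 The algorithm

We restate the method of [7] and record the one property of its penalty update that we need.

**Algorithm A** (Li and Zhang)

- **Step 0.** Choose $x^0\in\mathbb R^n$, $\alpha_0>0$, $\eta_1>0$, $\bar P\in(1,10)$, $\sigma\in(0,1)$ and $\beta\in(0,\frac12)$. Put $H_0=E$ and $k=0$.
- **Step 1.** Compute $z_k$ from (2.1). Stop if $z_k=P(x^k)>0$.
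- **Step 2.** Compute $d^k$ from (2.2). Stop if $d^k=0$.
- **Step 3.** If (2.3) has a solution of norm at most $\|d^k\|$, call it $\tilde d^k$. Otherwise put $\tilde d^k=0$.
- **Step 4.** Write $\Delta(x^k,\alpha)=\nabla f(x^k)^Td^k-\alpha(P(x^k)-z_k)$. If $\Delta(x^k,\alpha_k)\le-(d^k)^TH_kd^k$, keep $\alpha_{k+1}=\alpha_k$. Otherwise put
$$\alpha_{k+1}=\frac{\nabla f(x^k)^Td^k+(d^k)^TH_kd^k}{P(x^k)-z_k}+\eta_1.$$
In both cases let $\Delta_k=\Delta(x^k,\alpha_{k+1})$.
- **Step 5.** Take as $t_k$ the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ such that
$$\theta_{\alpha_{k+1}}(x^k+td^k+t^2\tilde d^k)\le\theta_{\alpha_{k+1}}(x^k)+\beta t\Delta_k \tag{3.1}$$
and, in case $P(x^k)>\bar P$, also $P(x^k+td^k)\le P(x^k)$.
- **Step 6.** Put $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$, choose $H_{k+1}\succ0$, increase $k$ by one and go to Step 1.

**Lemma 3.1** *Suppose that B1–B2 hold. Whenever Step 4 is reached, $\Delta_k\le-(d^k)^TH_kd^k$.*

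*Proof* If $P(x^k)=z_k$, both vanish by Step 1. Then $0$ is feasible for (2.2), so optimality of $d^k$ gives $(\nabla f(x^k)+H_kd^k)^Td^k\le0$, and the test in Step 4 is passed. If $P(x^k)>z_k$, either the test is passed or $\Delta_k=-(d^k)^TH_kd^k-\eta_1(P(x^k)-z_k)$. □

## 4 Superlinear convergence

We first study the directions and multipliers, then the correction, then the step size, and finally the rate. The remaining assumptions are as follows.

**B3** Algorithm A does not stop, and $x^k\to x^*$, a KKT point of (1.1) with multiplier $\Lambda_*$.

**B4** (Nondegeneracy) If $Z\in\mathbb S^m$, $\mathcal A(x^*)Z=0$ and $D\mathcal A(x^*)^*Z=0$, then $Z=0$.

**B5** (Strict complementarity) $\operatorname{rank}\mathcal A(x^*)+\operatorname{rank}\Lambda_*=m$.

**B6** (Dennis–Moré condition) $\|(W_k-H_k)d^k\|=o(\|d^k\|)$, where $W_k=\nabla^2_{xx}L(x^k,\Lambda_k)$.

Lemma 4.1 shows, without B6, that $\Lambda_k$ exists for large $k$.

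Assumptions B1–B6 are, in order, A5, A2, A6, A7, A9 and A10 of [7]. To see this for B4, let $\{p_i\}$ be a basis of $\ker\mathcal A(x^*)$. The matrices $\frac12(p_ip_j^T+p_jp_i^T)$, $i\le j$, form a basis of $\{Z\in\mathbb S^m:\mathcal A(x^*)Z=0\}$. Nondegeneracy is expressed in [7] as linear independence of their images under $D\mathcal A(x^*)^*$, which is B4.

**Lemma 4.1** *Suppose that B1–B5 hold. For large $k$, $z_k=0$ and (2.4) has a solution $\Lambda_k$. Moreover, $d^k\to0$ and $\Lambda_k\to\Lambda_*$. There are $c,\gamma>0$ such that, for large $k$, the nonzero eigenvalues of $M_k$ are at most $-\gamma$ and*

$$c\|Z\|\le\|D\mathcal A(x^k)^*Z\|+\|M_kZ\|\qquad\text{for all }Z\in\mathbb S^m. \tag{4.1}$$

*Proof* Let the columns of $N$ be an orthonormal basis of $\ker\mathcal A(x^*)$. The map $d\mapsto N^T(D\mathcal A(x^*)d)N$ has the adjoint $\Phi\mapsto D\mathcal A(x^*)^*(N\Phi N^T)$, which is injective on symmetric matrices by B4. So the map is onto and sends some $e_0$ to $-E$. Apply Lemma 2.2 with $M=\mathcal A(x^*)$, $R=\varepsilon D\mathcal A(x^*)e_0$ and $\varepsilon$ small. This gives $e=\varepsilon e_0$ with $\|e\|\le1$ and $\mathcal A(x^*)+D\mathcal A(x^*)e\prec0$. Hence, for some $\mu>0$ and all large $k$,

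$$\mathcal A(x^k)+D\mathcal A(x^k)e\preceq-\mu E.$$

Thus $z_k=0$, (2.2) is strictly feasible, and $\Lambda_k$ exists.

Put $\tau_k=P(x^k)/\mu$, which tends to $0$. For large $k$ the point $\tau_ke$ is feasible for (2.2), because

$$\mathcal A(x^k)+\tau_kD\mathcal A(x^k)e\preceq\big((1-\tau_k)P(x^k)-\tau_k\mu\big)E\preceq0.$$

With $u=\tau_ke$ and $\Lambda=\Lambda_*$, all three terms on the right of (2.5) tend to $0$. Therefore $d^k\to0$ and $M_k\to\mathcal A(x^*)$.

By B4, the linear map $Z\mapsto(D\mathcal A(x^*)^*Z,\mathcal A(x^*)Z)$ is injective. All linear maps sufficiently close to it are then bounded below by a common positive constant, which gives (4.1). Taking $Z=\Lambda_k-\Lambda_*$ and using (2.4), we get

$$c\|\Lambda_k-\Lambda_*\|\le\|H_kd^k+\nabla_xL(x^k,\Lambda_*)\|+\|M_k\Lambda_*\|\to0.$$

Finally, $\Lambda_*$ and $-\mathcal A(x^*)$ are positive semidefinite with orthogonal ranges, so B5 gives $\Lambda_*-\mathcal A(x^*)\succ0$. Hence $\Lambda_k-M_k\succeq\gamma E$ for some $\gamma>0$ and all large $k$. Since $\Lambda_k$ vanishes on the range of $M_k$, each nonzero eigenvalue of $M_k$ is at most $-\gamma$. □

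From now on write

$$\delta_k=\|d^k\|>0,\qquad s^k=d^k+\tilde d^k.$$

**Lemma 4.2** *Suppose that B1–B5 hold. Then $\mathcal A(x^k+s^k)\prec0$ for large $k$, and*

$$\|\tilde d^k\|=O(\delta_k^2),\qquad\langle\Lambda_k,\mathcal A(x^k+s^k)\rangle=o(\delta_k^2). \tag{4.2}$$

*Proof* Write the constraint of (2.3) as $\mathcal B_kd=b_k$, where $\mathcal B_kd=N_k^T(D\mathcal A(x^k)d)N_k$. Since $\mathcal A(x^k+d^k)=M_k+O(\delta_k^2)$ and $M_kN_k=0$, we have $b_k=O(\delta_k^2)$. Taking $Z=N_k\Phi N_k^T$ in (4.1) gives $\|\mathcal B_k^*\Phi\|\ge c\|\Phi\|$ for all symmetric $\Phi$. So the constraint has a solution of norm at most $\|b_k\|/c$.

As $M_k\Lambda_k=0$, we can write $\Lambda_k=N_k\Phi_kN_k^T$, and $\|\Phi_k\|=\|\Lambda_k\|$ is bounded. By (2.4),

$$q_k(d^k+d)=q_k(d^k)-\langle\Phi_k,\mathcal B_kd\rangle+\tfrac12d^TH_kd.$$

Thus (2.3) just minimizes $d^TH_kd$ subject to $\mathcal B_kd=b_k$. By B2 its solution has norm at most $\sqrt{\bar a/a}\,\|b_k\|/c=O(\delta_k^2)$. For large $k$, Step 3 therefore takes this solution as $\tilde d^k$.

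Since $D\mathcal A$ is Lipschitz near $x^*$,

$$\mathcal A(x^k+s^k)=\mathcal A(x^k+d^k)+D\mathcal A(x^k)\tilde d^k+O(\delta_k^3).$$

Consequently $R_k=\mathcal A(x^k+s^k)-M_k$ satisfies

$$R_k=O(\delta_k^2),\qquad N_k^TR_kN_k=-\delta_k^\varrho E+O(\delta_k^3).$$

Because $\varrho<3$, Lemma 2.2 applies for large $k$ with $\varepsilon=\delta_k^\varrho/2$ and gives $M_k+R_k\prec0$. Because $\varrho>2$,

$$\langle\Lambda_k,M_k+R_k\rangle=\langle\Phi_k,N_k^TR_kN_k\rangle=O(\delta_k^\varrho)=o(\delta_k^2).\qquad\square$$

**Lemma 4.3** *Suppose that B1–B6 hold. Then, uniformly for $t\in[0,1]$,*

$$\nabla_xL(x^k+ts^k,\Lambda_k)=-(1-t)H_kd^k+o(\delta_k), \tag{4.3}$$

*and $t_k=1$ for large $k$.*

*Proof* We have $(x^k,\Lambda_k)\to(x^*,\Lambda_*)$ and $s^k=d^k+O(\delta_k^2)\to0$. By (2.4) and continuity of $\nabla^2_{xx}L$, the left side of (4.3) is $-H_kd^k+tW_kd^k+o(\delta_k)$, uniformly in $t$. Now B6 gives (4.3).

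Multiply (4.3) by $s^k$ and integrate over $t\in[0,1]$:

$$L(x^k+s^k,\Lambda_k)-L(x^k,\Lambda_k)=-\tfrac12(d^k)^TH_kd^k+o(\delta_k^2).$$

By (2.4), $\langle\Lambda_k,\mathcal A(x^k)\rangle=-\langle\Lambda_k,D\mathcal A(x^k)d^k\rangle=\nabla f(x^k)^Td^k+(d^k)^TH_kd^k$. Together with (4.2), this yields

$$f(x^k+s^k)-f(x^k)=\nabla f(x^k)^Td^k+\tfrac12(d^k)^TH_kd^k+o(\delta_k^2).$$

For large $k$ we have $P(x^k+s^k)=z_k=0$. So Lemma 3.1 gives

$$\begin{aligned}\theta_{\alpha_{k+1}}(x^k+s^k)-\theta_{\alpha_{k+1}}(x^k)-\beta\Delta_k&=(1-\beta)\Delta_k+\tfrac12(d^k)^TH_kd^k+o(\delta_k^2)\\&\le-\big(\tfrac12-\beta\big)a\delta_k^2+o(\delta_k^2)<0.\end{aligned}$$

Thus $t=1$ satisfies (3.1). The other test in Step 5 is eventually not imposed, since $P(x^k)\to0$. □

The rate now follows from a second use of Lemma 2.1.

**Theorem 4.1** *Suppose that B1–B6 hold. Then the iterates of Algorithm A satisfy*

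$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*In particular, Theorem 5.1 of [7] holds, and its assumptions A3 (bounded level sets of $P$), A4 (MFCQ at every feasible point) and A8 (the strong second-order sufficient condition) can be omitted.*

*Proof* Let $k$ be large. By Lemmas 4.2 and 4.3, $x^{k+1}=x^k+s^k$ is feasible for (1.1). So Lemma 2.1 applies at iteration $k+1$ with $u=0$ and $\Lambda=\Lambda_k$. By (4.3) at $t=1$ and by (4.2),

$$\frac a4\delta_{k+1}^2\le\frac1a\|\nabla_xL(x^{k+1},\Lambda_k)\|^2-\langle\Lambda_k,\mathcal A(x^{k+1})\rangle=o(\delta_k^2).$$

Since $\|s^k\|/\delta_k\to1$, the ratios $r_k=\|s^{k+1}\|/\|s^k\|$ tend to $0$. Take $k$ so large that $r_j\le\frac14$ for all $j\ge k$. Then

$$\|x^{k+1}-x^*\|\le\sum_{j>k}\|s^j\|\le2r_k\|s^k\|\le2r_k\|x^k-x^*\|+\tfrac12\|x^{k+1}-x^*\|.$$

Hence $\|x^{k+1}-x^*\|\le4r_k\|x^k-x^*\|$. □

*Remark* In [7] the columns of $N_k$ are called an orthogonal basis, and we have taken them to be unit vectors. Lengths bounded above and away from zero work equally well. After normalization, $E$ in (2.3) becomes a diagonal matrix with entries in a fixed compact subset of $(0,\infty)$, which changes only the constants in the proof of Lemma 4.2.

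## 5 Concluding remarks

We have proved the superlinear convergence theorem of [7] using only linear algebra, Taylor's formula and the multiplier rule for a convex subproblem. The proof needs no bound on the penalty parameters, which is a further standing assumption in [7]. As in the original theorem, convergence of the iterates is a hypothesis; the separate global analysis of [7] is neither used nor reproved.

The second-order sufficient condition can be dropped because B2 and B6 already force $(d^k)^TW_kd^k\ge(a-o(1))\|d^k\|^2$. The Lagrangian therefore has positive curvature along the directions actually taken, and the proof uses its Hessian only along those directions. We make no claim for indefinite Hessian approximations or for the projected Dennis–Moré conditions studied in [8, 9].
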